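# Packing-Based Active Learning for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Mathelin et al. (2022) bound the target risk of batch active learning with Lipschitz hypotheses by a K-medoids cost. We replace this cost by a localized packing radius, and their worst-case labeling error by an average one. The new bound is attained by one random batch of $O(K)$ queries, chosen without looking at any label. For real labels and the absolute loss, it is optimal up to universal constants on every data set in every metric space, even among sequential strategies. Up to constants, the packing radius never exceeds the K-medoids cost. In $\mathbb R^p$ it can be smaller by a factor of order $p$, and by no more.

## 1 Introduction

In active domain adaptation, a learner holds labeled source data and unlabeled target data, and may request a few target labels. De Mathelin et al. (2022) proved that, for Lipschitz hypotheses, the target risk is controlled by the mean distance from the target points to the labeled set. Minimizing this distance is a K-medoids problem. Their criterion is tighter than the covering radius and the Wasserstein distance, and it remains a lower bound for the metric term in the recent results of Equilbey (2026) and Guo et al. (2026).

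These criteria all pay for a labeling function that vanishes on the queries and grows as fast as possible away from them. A deterministic strategy cannot avoid this cost. A randomized one may, because the labeling function is fixed before the batch is drawn. This raises the question of what the best possible guarantee is on a given data set.

We answer it up to universal constants for real labels and the absolute loss. Section 2 introduces a localized packing radius, bounds the target risk by it (Theorem 1), and gives a matching lower bound (Theorem 2). Section 3 describes the strategy, which is not claimed to be computationally efficient. Section 4 reviews earlier work and determines how far K-medoids can be from optimal (Theorem 3). Section 5 gives an example with the largest possible gap. All proofs are in the Appendix.

## 2 Packing-Based Active Learning

### 2.1 Setup and definitions

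Let $(\mathcal X,d)$ be a metric space and let $\mathcal Y\subset\mathbb R^q$ carry the Euclidean norm $|\cdot|$. The source set $\mathcal S\subset\mathcal X$ has $m\ge1$ points, labeled by $f_Q$. A target sample of size $n$ has support $\mathcal T$ and empirical distribution $\widehat P$, and a query at $x\in\mathcal T$ returns $f_P(x)$. Both labeling functions are arbitrary. For a function $g$ on $\mathcal T$, write
$$\|g\|=\sum_{x\in\mathcal T}\widehat P(x)\,|g(x)|.$$

The hypothesis space $H$ is any nonempty set of $k$-Lipschitz maps from $\mathcal X$ to $\mathcal Y$, with $k>0$. We assume that its restriction to $\mathcal T$ is closed, so that minimizers exist. The letters $C,c$ denote positive universal constants that may change from line to line.

The K-medoids cost is
$$\Phi_K=\min_{Z\subset\mathcal T,\ |Z|\le K}\|d(\cdot,\mathcal S\cup Z)\|.$$
Let $L$ be a $\mu$-Lipschitz metric loss bounded by $M$, and let $\mathcal L_P$ denote the risk under the target distribution $P$. With the best batch, Theorem 1 of de Mathelin et al. (2022) states that, with probability at least $1-\delta$,
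$$\mathcal L_P(h,f_P)\le \mathcal L_{\widehat Q_K}(h,f_Q)+2k\mu\Phi_K+2\epsilon+\eta_H+2\mu\mathfrak R_n(H)+M\sqrt{\tfrac{\log(1/\delta)}{2n}}.\tag{1}$$
Here $\widehat Q_K$ is the empirical distribution of the labeled points and $\mathfrak R_n$ is the expected Rademacher complexity. The hypothesis $h$ ranges over the set $H^K_\epsilon$ of those within loss $\epsilon$ of $f_Q$ at every labeled point, and
$$\epsilon\ge\eta_H=\min_{h\in H}\max_{x\in\mathcal S\cup\mathcal T}\big[L(h(x),f_Q(x))+L(h(x),f_P(x))\big].$$

We use an average error instead. With $\mathrm{nn}(x)$ a nearest source point to $x$, set
$$\bar\eta_H=\inf_{h\in H}\big[\|h-f_P\|+\|(h-f_Q)\circ \mathrm{nn}\|\big].$$
For the loss $|y-y'|$ we have $\bar\eta_H\le2\eta_H$. Changing the label of one of $n$ distinct target points by $t$ changes $\bar\eta_H$ by at most $t/n$, whereas it can change $\eta_H$ by $t$.

### 2.2 Localized packing radius

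The freedom left by the source labels is described by
$$D=\big\{g:\mathcal T\to\mathbb R\ ;\ |g(x)-g(x')|\le d(x,x'),\ \ |g(x)|\le d(x,\mathcal S)\ \ \forall x,x'\in\mathcal T\big\}.$$
These are the restrictions to $\mathcal T$ of the 1-Lipschitz functions vanishing on $\mathcal S$.

**Definition 1 (Localized packing radius).** Let $N(r)$ be the largest size of a subset of $D$ whose pairwise distances, in the norm $\|\cdot\|$, all lie in $(r,4r]$. For an integer $K\ge1$, set
$$\Psi_K=\sup\{r>0\ ;\ N(r)>2^K\},\qquad\sup\emptyset=0.$$

The quantity $\log N(r)$ is a local metric entropy in the sense of Le Cam (1973) and Birgé (1983). Like $\Phi_K$, the radius $\Psi_K$ depends only on the unlabeled data. Our first result shows that it governs the recovery of a real function.

**Proposition 1.** *For every $K\ge1$ there is a random pair $(Z,\mathrm{Rec})$, consisting of a batch $Z\subset\mathcal T$ with $|Z|\le CK$ and a map $\mathrm{Rec}:\mathbb R^Z\to\mathbb R^{\mathcal T}$, such that for every $f:\mathcal T\to\mathbb R$,*
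$$\mathbb E\|\mathrm{Rec}(f|_Z)-f\|\le C\big(\Psi_K+\operatorname{dist}(f,D)\big).$$

### 2.3 Main results: optimal generalization bounds

**Theorem 1.** *For every $K\ge1$ there is a random batch of at most $CK$ target points, whose law depends only on $(\mathcal S,\widehat P,d,K)$, with the following property. For all $H$, $f_Q$ and $f_P$, Algorithm 1 returns $\hat h\in H$ satisfying*
$$\mathbb E\|\hat h-f_P\|\le C\big(\sqrt q\,k\,\Psi_K+\bar\eta_H\big),\tag{2}$$
*where the expectation is over the randomness of the algorithm.*

*In particular, let $q=1$ and let $L$ be $\mu$-Lipschitz, bounded by $M$ and zero on the diagonal. With probability at least $1-\delta$ over an i.i.d. target sample from $P$,*
$$\mathbb E\,\mathcal L_P(\hat h,f_P)\le C\mu\big(k\Psi_K+\bar\eta_H\big)+2\mu\mathfrak R_n(H)+M\sqrt{\tfrac{\log(1/\delta)}{2n}}.\tag{3}$$

The bound (2) has no logarithmic factor, and its constant does not depend on the dimension or diameter of $\mathcal X$. The parameter $\epsilon$ and the condition $\epsilon\ge\eta_H$ are no longer needed.

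The next theorem shows that $\Psi_K$ cannot be replaced by anything essentially smaller, on any data set. A *sequential* strategy may be randomized, may choose each query after seeing the previous answers, and may output any function.

**Theorem 2.** *Fix any $\mathcal S$, $\widehat P$ and $d$. Let $\mathcal Y=\mathbb R$, let $H$ consist of all $k$-Lipschitz functions, and fix a $k_0$-Lipschitz source labeling $f_Q$ with $k_0<k$. Let $A\ge1$ and $B\ge0$. Suppose that a sequential strategy with at most $K$ queries satisfies*
$$\mathbb E\|\hat f-f_P\|\le A\,\bar\eta_H+B\qquad\text{for every }f_P.$$
*Then*
$$B\ge c\,(k-k_0)\,\Psi_{\lceil CK\log(2A)\rceil}.$$

Consequently, when $k_0\le k/2$, any such guarantee is matched by one label-independent batch of $O(K\log(2A))$ queries, with error $C(\bar\eta_H+B)$. For constant $A$, interaction gains only constant factors.

## 3 Packing-Based Algorithm

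For $\theta\in\{-1,1\}^q$ and an $\mathbb R^q$-valued function $h$, write $h_\theta=\langle\theta,h\rangle$. Put $\kappa=\sqrt q\,k$.

**Algorithm 1.**

1. Draw $(Z,\mathrm{Rec})$ from Proposition 1 and query $Z$.
2. For each $\theta$, find a $\kappa$-Lipschitz real function $b_\theta$ on $\mathcal S\cup\mathcal T$ minimizing $\|(b_\theta-f_{Q,\theta})\circ\mathrm{nn}\|$.
3. Set $\hat f_\theta=b_\theta+2\kappa\,\mathrm{Rec}\big((f_{P,\theta}-b_\theta)|_Z/(2\kappa)\big)$.
4. Return $\hat h\in H$ minimizing $2^{-q}\sum_\theta\|h_\theta-\hat f_\theta\|$.

The law in step 1 solves a finite zero-sum game. By the minimax theorem, it suffices to find a good batch against each prior on the labels. We do this in three stages.

1) *Recovery in probability.* Queries are added at random, in proportion to the remaining uncertainty under the prior. A random Lipschitz "folding" of the labels shows that a uncertainty of larger order than $\Psi_K$ cannot survive $CK$ queries.

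2) *Recovery of a half moment.* The first stage says nothing about rare large errors. Applying it to a $1/2$-stable linear combination of the possible labelings controls their moment of order $1/2$.

3) *Recovery in mean.* A Cauchy combination would control the mean error, but its Lipschitz constant is too large. The half-moment bound lets us truncate the residuals and repair the combination, losing only a constant.

All three stages use the prior alone, so the queries form a single batch.

## 4 Related Work and Discussion

### 4.1 Related work

*Coverage and transport.* Risk bounds for batch selection have used the covering radius (Sener & Savarese, 2018), the Wasserstein distance (Shui et al., 2020; Mahmood et al., 2022) and the mean distance (Lin et al., 2018; de Mathelin et al., 2022; Equilbey, 2026). Guo et al. (2026) combine a reweighted transport cost with a variance penalty. Axiotis et al. (2024) randomize a clustering-based selection in order to estimate the loss of a fixed model.

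*Sampling recovery.* Deterministic integration of Lipschitz functions is equivalent to quantization (see Dereich et al., 2006). Cohen & Dolbeault (2021) bound randomized $L_2$ recovery by Kolmogorov widths. Ullrich (2025) bounds uniform recovery on convex classes by entropy numbers, with a factor growing with the budget. Low-degree approximation is a known way to learn Lipschitz functions under special distributions (see Lange et al., 2026), and Section 5 uses that idea.

*Instance-wise guarantees.* Covering numbers characterize passive learnability under a fixed distribution (Benedek & Itai, 1991). For binary classification, Price & Zhou (2023) compete with the best active learner up to a factor of order $\log|H|$. We know of no earlier constant-factor characterization for active Lipschitz regression on arbitrary data.

*Tools.* The proofs use the minimax principle (Yao, 1977), exponential weights (Cesa-Bianchi & Lugosi, 2006) and Fano's inequality. Reading norms off stable combinations is classical (Bretagnolle et al., 1966; Indyk, 2006). So is extending a function from the set where its pointwise Lipschitz bound is small (McShane, 1934; Hajłasz, 1996). The nearest-neighbour source weights appear in Loog (2012). The random partition in Appendix D adapts those of Calinescu et al. (2005) and Lee & Naor (2005).

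### 4.2 Comparison with existing bounds

Any transport of $\widehat P$ onto $\mathcal S\cup Z$ moves each $x$ by at least $d(x,\mathcal S\cup Z)$. Hence the covering radius, the Wasserstein distance and the objective of Guo et al. (2026) with cost $d$ are all at least $\Phi_K$. It is therefore enough to compare $\Psi_K$ with $\Phi_K$.

**Theorem 3.** *For all data sets and all $K\ge1$:*

*(i) $\Psi_{5K}\le4\Phi_K$.*

*(ii) If $d$ is induced by a norm on $\mathbb R^p$, then $\Phi_{CK}\le Cp\,\Psi_K$ for a universal integer $C$.*

For real labels and the absolute loss, part (i) shows that (3) is never worse than (1), up to universal constants in the budget and the bound. Part (ii) shows that K-medoids is within a factor $O(p)$ of optimal. Section 5 shows that this factor occurs.

Randomization is necessary for the gain. A fixed batch $Z$ cannot distinguish the two labelings $\pm k\,d(\cdot,\mathcal S\cup Z)$, so its error on one of them is at least $k\Phi_K$.

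### 4.3 Assumptions and limitations

The constants are large and have not been optimized, and the game behind step 1 is too large to solve in practice. The coefficient of $\bar\eta_H$ is not 1. Thus (3) does not contain excess-risk bounds for independent label noise, such as that of Guo et al. (2026).

Theorem 2 concerns the absolute loss on the pool, the full Lipschitz class, and strategies that tolerate some misspecification ($A<\infty$). The passage from the pool to $P$ is the same in (1) and (3).

For vector labels or other losses, neither bound need dominate the other. Both can be enforced by adding the medoids to the batch and using $H^K_\epsilon$ in step 4. The output then satisfies (1), and it satisfies (2) with $\bar\eta_{H^K_\epsilon}$ in place of $\bar\eta_H$.

The expectation in (2) can be removed by the usual median argument. Make $\lceil8\log(1/\delta)\rceil$ independent runs, and let $e$ be the right side of (2). By the Markov and Hoeffding inequalities, more than half of the outputs are within $4e$ of $f_P$ with probability at least $1-\delta$. The output at the center of the smallest ball containing more than half of the outputs is then within $12e$ of $f_P$.

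## 5 Example: A Uniform Target Domain

**Proposition 2.** *Let $P$ be uniform on $\mathcal X=[0,1]^p$ with the Euclidean distance. Fix $\mathcal S$ and integers $K\ge5^p$ and $K'\ge m$. Almost surely, for all large $n$,*
$$\Phi_{K'}\ge\frac{\sqrt p}{9}\,(4K')^{-1/p},\qquad \Psi_{5K}\le\frac{7}{\sqrt p}\,K^{-1/p},\qquad\Psi_5\le2.$$

For $K\ge\max(m,5^p)$, give K-medoids the same budget $K'=CK$ that Theorem 1 needs to reach $\Psi_{5K}$. The new geometric term is then smaller by a factor of order $p$.

The gain in labels can be exponential. With one source point, a number of queries independent of $p$ makes the new term $O(1)$. The K-medoids term needs $p^{\Omega(p)}$ queries to reach that level.

## 6 Conclusion and Future Work

The localized packing radius determines, up to universal constants, the best robust guarantee for active Lipschitz regression under domain shift, and one batch attains it. It remains open whether such a batch can be drawn in polynomial time, and how many labels are needed to bring the coefficient of the best target error close to 1.

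# Appendix

A set of functions is *$t$-separated* if its pairwise distances exceed $t$. Logarithms are natural. We use three properties of $D$.

- **(D1)** $D$ is compact, convex, symmetric, and closed under pointwise maxima and minima.
- **(D2)** If $G$ is a random element of $\lambda D$ and $s>0$, the function $x\mapsto\min\{y\ge0;\ \Pr(|G(x)|>y)\le s\}$ lies in $\lambda D$. This follows from $|G(x)|\le|G(x')|+\lambda d(x,x')$ and $|G(x)|\le\lambda d(x,\mathcal S)$.
- **(D3)** A function $U$ satisfying the inequalities of $\lambda D$ on $\mathcal T'\subset\mathcal T$ agrees there with an element of $\lambda D$. To obtain it, clip $\min_{x'\in\mathcal T'}[U(x')+\lambda d(\cdot,x')]$ at $\pm\lambda d(\cdot,\mathcal S)$, or take $0$ if $\mathcal T'$ is empty.

## A Proof of Proposition 1

We work under the following condition, with $r>0$. It is also used for the lower bound.

$(\star_{K,r})$ *For all $t\ge r$ and all $\rho:\mathcal T\to\mathbb R_+$ with $\|\rho\|\le2^{16}t$, every $t$-separated subset of $\{g\in D;\ 0\le g\le\rho\}$ has at most $2^K$ elements.*

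Sections A.1 to A.3 assume $(\star_{K,r})$. Put $\beta=2^{-16}$ and $J=2^{30}K$.

### A.1 Recovery in probability

**Lemma 1.** *Let $(G,V)$ be a random pair of real functions on $\mathcal T$ with $G\in\lambda D$. Let $a:\mathcal T\to\mathbb R_+$ satisfy $\Pr(|V(x)-G(x)|>a(x))\le\beta$ for all $x$. Then there are a deterministic set $Z$ with $|Z|\le J$ and a function $w\ge0$ with $\|w\|\le C(\lambda r+\|a\|)$ such that*
$$\Pr\big(|V_1(x)-V_2(x)|>w(x)\big)\le\tfrac12\qquad\forall x\in\mathcal T,$$
*whenever $V_1$ and $V_2$ both have the law of $V$ and agree on $Z$ almost surely.*

*Proof.* By scaling, take $\lambda=1$. Set $t=r+\|a\|$ and $\Delta=2^{17}t$. For $Z\subset\mathcal T$, let $G^Z$ be a fresh draw from the conditional law of $G$ given $V|_Z$. Define the deterministic function
$$w_Z(x)=\min\{y\ge0;\ \Pr(|G(x)-G^Z(x)|>y)\le\tfrac18\}.$$
By (D2), $w_Z\in2D$. Also $\Pr(|G(x)-G^Z(x)|\ge w_Z(x))\ge\frac18$.

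It suffices to find $Z$ with $|Z|\le J$ and $\|w_Z\|\le\Delta$. Indeed, given $V_1,V_2$, draw one function $G'$ from the above conditional law at their common restriction to $Z$. Each pair $(V_i,G')$ has the law of $(V,G^Z)$, so
$$\Pr\big(|V_i(x)-G'(x)|>a(x)+w_Z(x)\big)\le\beta+\tfrac18\le\tfrac14.$$
Then $w=2(a+w_Z)$ has the required properties.

Suppose, for a contradiction, that $\|w_Z\|>\Delta$ whenever $|Z|\le J$.

*A random sequence of queries.* Put $\rho_Z=\Delta w_Z/\|w_Z\|$, so that $\rho_Z\le w_Z$ and $\rho_Z\in2D$. Independently of $(G,V)$, draw $X_1,\dots,X_J$ successively. Given the earlier points, which form a set $Z_{j-1}$, the point $X_j$ has law $\rho_{Z_{j-1}}\widehat P/\Delta$. Let
$$\rho=\frac1J\sum_{j=1}^J\mathbb E\,\rho_{Z_{j-1}}.$$
This function is deterministic, lies in $2D$, and has norm $\Delta$. Moreover,
$$\frac1J\sum_{j=1}^J\Pr(X_j=x)=\frac{\rho(x)\widehat P(x)}{\Delta}.\tag{4}$$
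In particular $\rho(X_j)>0$ almost surely. Given the earlier points, the event $\rho_{Z_{j-1}}(X_j)<\rho(X_j)/2$ has probability at most $\|\rho\|/(2\Delta)=\frac12$. Hence
$$\Pr\big(w_{Z_{j-1}}(X_j)\ge\rho(X_j)/2\big)\ge\tfrac12.\tag{5}$$

*Folding.* Take an independent Poisson process $\Pi$ on $\mathbb R\times(0,\infty)$ with intensity $s^{-2}\,dy\,ds$. For $s\ge0$ define
$$\phi(y,s)=\min\{s,\ \operatorname{dist}_\infty((y,s),\Pi)\}.$$
This function is 1-Lipschitz for the maximum norm, and $0\le\phi(y,s)\le s$.

For $s>0$ and $0<\theta<1$, the square of half-side $\theta s$ centered at $(y,s)$ has intensity $4\theta^2/(1-\theta^2)$. Suppose $|y-y'|\ge s/2$. Then the square of half-side $s/8$ at $(y,s)$ and the square of half-side $s/4$ at $(y',s)$ are disjoint. With probability $(1-e^{-4/63})e^{-4/15}>1/25$, the first contains a point of $\Pi$ and the second contains none. Therefore
$$\mathbb E|\phi(y,s)-\phi(y',s)|\ge s/200\qquad\text{if }|y-y'|\ge s/2.\tag{6}$$

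Set $F(x)=\phi(G(x),\rho(x))$ and $Y(x)=\phi(V(x),\rho(x))$. Since $|F-Y|\le\min(|G-V|,\rho)$,
$$\mathbb E\|F-Y\|\le\|a\|+\beta\Delta.$$
The function $F$ lies in $\{g\in2D;\ 0\le g\le\rho\}$. By $(\star_{K,r})$ applied to $\rho/2$, this set contains a deterministic $2t$-net $\mathcal N$ of size at most $2^K$.

*The folded labels can be predicted.* For the absolute loss on $[0,1]$, exponential weights over $|\mathcal N|$ experts has regret at most $\sqrt{(J/2)\log|\mathcal N|}$ on every sequence of length $J$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Apply it with expert advice $g(X_j)/\rho(X_j)$, $g\in\mathcal N$, and outcomes $Y(X_j)/\rho(X_j)$. Write its predictions as $\hat y_j/\rho(X_j)$.

Compare with the element of $\mathcal N$ nearest to $F$. This element, $F$ and $Y$ are independent of $(X_j)_j$. The triangle inequality and (4) give
$$\frac1J\sum_{j=1}^J\mathbb E\frac{|\hat y_j-F(X_j)|}{\rho(X_j)}\le\frac{2t+2\,\mathbb E\|F-Y\|}{\Delta}+\sqrt{\frac KJ}\le3\cdot2^{-15}.\tag{7}$$

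*The folded labels cannot be predicted.* Condition on $\phi$ and on all the $X_i$, and write $Z=Z_{j-1}$ and $x=X_j$. Then $\hat y_j$ is a function of $V|_Z$. The pairs $(G,V|_Z)$ and $(G^Z,V|_Z)$ have the same law, so, conditionally,
$$\mathbb E|\hat y_j-F(x)|\ge\tfrac12\,\mathbb E\big|\phi(G(x),\rho(x))-\phi(G^Z(x),\rho(x))\big|.$$
On the event in (5), we have $|G(x)-G^Z(x)|\ge\rho(x)/2$ with conditional probability at least $\frac18$. Now average over $\phi$ using (6), and then over the $X_i$. Every summand in (7) is at least
$$\tfrac12\cdot\tfrac12\cdot\tfrac18\cdot\tfrac1{200}=\tfrac1{6400}>3\cdot2^{-15}.$$
This contradicts (7). ∎

### A.2 Stable combinations

Let $\alpha\in\{\frac12,1\}$ and let $\gamma$ have characteristic function $e^{-|s|^\alpha}$. For $\alpha=1$ this is the standard Cauchy law. In both cases $\Pr(|\gamma|>s)\le Cs^{-\alpha}$ (Samorodnitsky & Taqqu, 1994, Property 1.2.15).

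Let $v$ be a random function on a finite probability space with weights $\nu_\omega>0$. With independent copies $\gamma_\omega$ of $\gamma$, put
$$W_\alpha v=\sum_\omega\nu_\omega^{1/\alpha}\gamma_\omega v_\omega,\qquad[v]_\alpha(x)=\big(\mathbb E|v(x)|^\alpha\big)^{1/\alpha}.$$
The characteristic function of $W_\alpha v$ at $\xi\in\mathbb R^{\mathcal T}$ is $\exp(-\mathbb E|\langle\xi,v\rangle|^\alpha)$. Hence its law depends only on the law of $v$, and $W_\alpha v(x)$ is distributed as $[v]_\alpha(x)\,\gamma$.

**Lemma 2.** *Let $u,v$ be random functions on one finite probability space. Suppose that some random $G\in\lambda D$ satisfies $\Pr(|W_\alpha u(x)-G(x)|>a(x))\le\beta/2$ for all $x$. Then there is a deterministic set $Z$ with $|Z|\le J$ such that*
$$\big\|[v-v']_\alpha\big\|\le C\big(\lambda r+\|a\|+\mathbb E\|u-v\|\big),$$
*where $v'$ is a fresh draw from the conditional law of $v$ given $v|_Z$.*

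*Proof.* We have $[v-u]_\alpha\le[v-u]_1$. So, for a large universal $C$, the variable $|W_\alpha(v-u)(x)|$ exceeds $C[v-u]_1(x)$ with probability at most $\beta/2$. Apply Lemma 1 to $V=W_\alpha v$, with $a+C[v-u]_1$ in place of $a$, to obtain $Z$ and $w$.

The pair $(v,v')$ lives on a finite probability space. Form $V_1=W_\alpha v$ and $V_2=W_\alpha v'$ on that space. Both have the law of $V$, and they agree on $Z$. Their difference at $x$ is distributed as $[v-v']_\alpha(x)\,\gamma$. Choose $c>0$ with $\Pr(|\gamma|>c)>\frac12$. Lemma 1 then forces $c\,[v-v']_\alpha\le w$ pointwise. ∎

### A.3 Recovery in mean

**Lemma 3.** *Under $(\star_{K,r})$ there is a random pair $(Z,\mathrm{Rec})$ with $|Z|\le2J$ such that, for all $f:\mathcal T\to\mathbb R$,*
$$\mathbb E\|\mathrm{Rec}(f|_Z)-f\|\le C\big(r+\operatorname{dist}(f,D)\big).$$

*Proof.* Let $\mathcal F$ be the finite set of functions $f:\mathcal T\to r\mathbb Z$ with $|f|\le d(\cdot,\mathcal S)$. For each $f\in\mathcal F$, fix a nearest point $g(f)\in D$. First let $f$ be drawn from an arbitrary prior on $\mathcal F$. Write $g=g(f)$ and $\eta=\mathbb E\|f-g\|$.

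*Step 1: a half moment.* Take $\alpha=\frac12$. By (D1), $W_{1/2}g\in\Lambda_0D$, where $\Lambda_0=\sum_\omega\nu_\omega^2|\gamma_\omega|$. The tail bound gives $\mathbb E\min(1,s|\gamma|)\le C\sqrt s$, so
$$\Pr(\Lambda_0>\lambda)\le\sum_\omega\mathbb E\min\big(1,\nu_\omega^2|\gamma_\omega|/\lambda\big)\le C/\sqrt\lambda.$$
For a large universal $\lambda$, Lemma 2 applies to the pair $(g,f)$, with $a=0$ and $G=\mathbf 1\{\Lambda_0\le\lambda\}W_{1/2}g$. It gives a set $Z_1$ such that a fresh draw $f'$ given $f|_{Z_1}$ satisfies $\|[f-f']_{1/2}\|\le C(r+\eta)$.

Put
$$g'=g(f'),\qquad u=g-g'\in2D,\qquad v=f-g',\qquad b=[u]_{1/2}.$$
Since $b\le3\big([g-f]_{1/2}+[f-f']_{1/2}+[f'-g']_{1/2}\big)$, we have
$$\|b\|\le C(r+\eta),\qquad\mathbb E\|u-v\|=\eta.\tag{8}$$

*Step 2: the mean.* Take $\alpha=1$ and work on the finite space of pairs $(f,f')$, whose weights we again call $\nu_\omega$. Write $c_\omega=\nu_\omega\gamma_\omega$. The density of $|c_\omega|$ at $s$ is at most $\nu_\omega s^{-2}$. For $s>0$ define
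$$\tau_s(x)=\min\{y\ge0;\ \Pr(|u(x)|>y)\le s^{1/8}\}.$$
By (D2), $\tau_s\in2D$, and $\tau_s=0$ for $s\ge1$. Markov's inequality gives $\Pr(|u(x)|>y)\le\sqrt{b(x)/y}$, so $\tau_s\le s^{-1/4}b$.

Let $u^\flat_\omega\in2D$ be $u_\omega$ clipped at $\pm\tau_{|c_\omega|}$, and let $u^\sharp_\omega=u_\omega-u^\flat_\omega\in4D$. This splits $W_1u$ as $U^\flat+U^\sharp$, where $U^\flat=\sum_\omega c_\omega u^\flat_\omega$ and $U^\sharp=\sum_\omega c_\omega u^\sharp_\omega$.

The terms of $U^\flat(x)$ are independent and symmetric. Hence
$$\mathbb E\,U^\flat(x)^2\le\sum_\omega\nu_\omega\int_0^1\tau_s(x)^2\,ds\le2\,b(x)^2.\tag{9}$$

For the other part, set
$$\Lambda(x)=\sum_\omega|c_\omega|\,\mathbf 1\{|u_\omega(x)|>\tau_{|c_\omega|}(x)\}.$$
The indicator equals 1 exactly when $u^\sharp_\omega(x)\ne0$. Therefore
$$|U^\sharp(x)-U^\sharp(x')|\le4\big(\Lambda(x)+\Lambda(x')\big)d(x,x'),\qquad|U^\sharp(x)|\le4\Lambda(x)\,d(x,\mathcal S).$$
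By (D3), some $G\in8\lambda D$ agrees with $U^\sharp$ on $\{x;\ \Lambda(x)\le\lambda\}$. For every $x$ and every $\lambda\ge1$, the subadditivity of $\min(1,\cdot)$ and the definition of $\tau_s$ give
$$\Pr(\Lambda(x)>\lambda)\le\int_0^\infty\min(1,s/\lambda)\,\min(1,s^{1/8})\,\frac{ds}{s^2}=\frac{9+\log\lambda}{\lambda}.\tag{10}$$

By (9), (10) and Chebyshev's inequality, there are universal $\lambda$ and $C$ such that
$$\Pr\big(|W_1u(x)-G(x)|>Cb(x)\big)\le\beta/2\qquad\forall x.$$
Lemma 2 and (8) now give a set $Z_2$ such that a fresh draw $v'$ given $v|_{Z_2}$ satisfies $\mathbb E\|v-v'\|\le C(r+\eta)$.

The sets $Z_1$ and $Z_2$ depend only on the prior. From $f|_{Z_1\cup Z_2}$, the learner can draw $f'$, compute $v|_{Z_2}$, and draw $v'$. The output $\hat f=g'+v'$ satisfies $f-\hat f=v-v'$. Thus $\mathbb E\|\hat f-f\|\le C_0(r+\eta)$ for a universal $C_0$.

*Step 3: removing the prior.* Consider the following finite game. One player chooses $f\in\mathcal F$. The other chooses a set $Z$ with $|Z|\le2J$ and a map from $\mathcal F|_Z$ to the finite set $\{g(f_1)+f_2-g(f_3);\ f_i\in\mathcal F\}$. The payoff is $\|\hat f-f\|-C_0\operatorname{dist}(f,D)$.

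Steps 1 and 2 show that every prior has a reply with expected payoff at most $C_0r$. By the minimax theorem, one mixed strategy achieves this against every $f\in\mathcal F$.

Finally, for arbitrary $f$, let $f^\circ\in\mathcal F$ be obtained by clipping at $\pm d(\cdot,\mathcal S)$ and rounding toward zero. This operation is coordinatewise, and $\|f-f^\circ\|\le\operatorname{dist}(f,D)+r$. Running the mixed strategy on $f^\circ$ proves the lemma. ∎

### A.4 End of the proof

Suppose $\Psi_K>0$. Let $r=2\Psi_K$ and $t\ge r$. We claim that, for $j\ge2$, a $t$-separated subset of $D$ of diameter at most $2^jt$ has at most $2^{(j-1)K}$ elements.

For $j=2$ this is the inequality $N(t)\le2^K$. For $j>2$, take a maximal $2^{j-2}t$-separated subset of the given set. It has at most $N(2^{j-2}t)\le2^K$ elements. The balls of radius $2^{j-2}t$ around them cover the given set by pieces of diameter at most $2^{j-1}t$, and the claim follows by induction. Taking $j=16$ gives $(\star_{15K,r})$, and Lemma 3 applies.

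Suppose $\Psi_K=0$. The functions vanishing on $\mathcal T\cap\mathcal S$ form a space of dimension $n'=|\mathcal T\setminus\mathcal S|$. For small $r$, its ball of radius $2r$ lies in $D$. By comparing volumes, a maximal $r$-separated subset of that ball has at least $2^{n'}$ elements. Hence $n'\le K$. Querying $\mathcal T\setminus\mathcal S$ and predicting $0$ elsewhere gives error at most $\operatorname{dist}(f,D)$. ∎

## B Proof of Theorem 1

Fix $h\in H$ and $\theta\in\{-1,1\}^q$. The function $h_\theta$ is $\kappa$-Lipschitz, so
$$|h_\theta-b_\theta|(x)\le2\kappa\,d(x,\mathcal S)+|h_\theta-b_\theta|(\mathrm{nn}(x)).$$
Clipping $h_\theta-b_\theta$ at $\pm2\kappa\,d(\cdot,\mathcal S)$ produces an element of $2\kappa D$. By the minimality of $b_\theta$, the clipping moves it by at most
$$\|(h_\theta-b_\theta)\circ\mathrm{nn}\|\le2\|(h_\theta-f_{Q,\theta})\circ\mathrm{nn}\|.$$
Proposition 1, applied to $(f_{P,\theta}-b_\theta)/(2\kappa)$, therefore gives
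$$\mathbb E\|\hat f_\theta-f_{P,\theta}\|\le C\big(\kappa\Psi_K+\|h_\theta-f_{P,\theta}\|+\|(h_\theta-f_{Q,\theta})\circ\mathrm{nn}\|\big).$$

Khintchine's inequality states that $|y|/\sqrt3\le2^{-q}\sum_\theta|\langle\theta,y\rangle|\le|y|$. Combined with the minimality of $\hat h$, it yields
$$\|\hat h-f_P\|\le\sqrt3\,\Big(\|h-f_P\|+2\cdot2^{-q}\sum_\theta\|\hat f_\theta-f_{P,\theta}\|\Big).$$
Take expectations, average the previous bound over $\theta$, and take the infimum over $h$. This proves (2).

For (3), note that $\mathcal L_{\widehat P}(\hat h,f_P)\le\mu\|\hat h-f_P\|$. By Mohri et al. (2018, Theorem 11.3), with probability at least $1-\delta$, every $h\in H$ satisfies
$$\mathcal L_P(h,f_P)\le\mathcal L_{\widehat P}(h,f_P)+2\mu\mathfrak R_n(H)+M\sqrt{\log(1/\delta)/(2n)}.$$
Apply this to $\hat h$ and use (2). ∎

## C Proof of Theorem 2

Write $f_P=f_Q+(k-k_0)f$. Each $g\in D$ extends to a 1-Lipschitz function vanishing on $\mathcal S$, and then $f_Q+(k-k_0)g\in H$. Hence $\bar\eta_H\le(k-k_0)\operatorname{dist}(f,D)$. With $B'=B/(k-k_0)$, we obtain a strategy satisfying
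$$\mathbb E\|\hat f-f\|\le A\operatorname{dist}(f,D)+B'\qquad\forall f:\mathcal T\to\mathbb R.\tag{11}$$

**Lemma 4.** *Suppose that a strategy with at most $K$ queries satisfies (11). Let $t>16B'$ and $R\ge1$, and let $g_1,\dots,g_\ell\in D$ be $t$-separated. Assume one of the following:*

*(a) $\big\|\max_i|g_i-g_1|\big\|\le Rt$;*

*(b) the queries do not depend on the labels, and $\max_i\|g_i-g_1\|\le Rt$.*

*Then $\log\ell\le CK\log(2AR)$.*

*Proof.* We may assume that $K\le|\mathcal T|$ and that exactly $K$ distinct points $x_1,\dots,x_K$ are queried. For $z\in\mathbb R_+^{\mathcal T}$ with $\sum_xz(x)=K$, define
$$\sigma(x)=\frac{t}{32A}\Big(1+\frac{z(x)}{K\widehat P(x)}\Big),\qquad\text{so that}\quad\|\sigma\|=\frac t{16A}.$$
Run the strategy on $f=g_I+\sigma\zeta$. Here $I$ is uniform on $\{1,\dots,\ell\}$, the $\zeta(x)$ are uniform on $[-1,1]$, and all are independent.

The law of $f$ is continuous in $z$ for the total variation distance. So the vector of probabilities that each point is queried is a continuous function of $z$, with values in the same simplex. By Brouwer's fixed point theorem, we can choose $z$ so that $z(x)=\Pr(x\text{ is queried})$ for all $x$.

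By (11),
$$\mathbb E\|\hat f-g_I\|\le(A+1)\|\sigma\|+B'\le3t/16.$$
The $g_i$ nearest to $\hat f$ is therefore $g_I$ with probability at least $5/8$. Let $\mathcal I$ be the mutual information between $I$ and the answers, given the internal randomness of the strategy. Fano's inequality gives $\mathcal I\ge\frac58\log\ell-\log2$.

To bound $\mathcal I$ from above, normalize the $j$-th answer as $(f-g_1)(x_j)/\sigma(x_j)$. Given $I$, the internal randomness and the earlier answers, it is uniform on $[m_j-1,m_j+1]$, where $m_j=(g_I-g_1)(x_j)/\sigma(x_j)$. Its density relative to the standard Cauchy law is at most $(2+|m_j|)^3$. Take the product of Cauchy laws as reference measure. The chain rule for relative entropy and Jensen's inequality give
$$\mathcal I\le3K\log\Big(2+\frac1K\,\mathbb E\sum_j|m_j|\Big).$$

In case (a), let $\rho=\max_i|g_i-g_1|$. In case (b), where the queries are independent of $I$, let $\rho=\mathbb E|g_I-g_1|$. In both cases $\|\rho\|\le Rt$ and
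$$\mathbb E\sum_j|m_j|\le\sum_x\frac{z(x)\rho(x)}{\sigma(x)}\le32AKR.$$
Comparing the two bounds on $\mathcal I$ proves the lemma. ∎

Now let $r>16B'$. Case (a) with $R=2^{16}$ shows that $(\star_{K_1,r})$ holds for $K_1=\lceil CK\log(2A)\rceil$. Lemma 3 then provides a *single-batch* strategy with at most $2^{31}K_1$ queries. It satisfies (11) with $(C,Cr)$ in place of $(A,B')$.

Apply case (b) with $R=4$ to this new strategy. For a universal integer $C'$, we get $N(t)\le2^{C'K_1}$ for all $t>16Cr$. Thus $\Psi_{C'K_1}\le16Cr$. Let $r$ decrease to $16B'$. Since $\Psi_K$ is nonincreasing in $K$, the theorem follows. ∎

## D Proof of Theorem 3

**Lemma 5.** *If every $g\in D$ is within distance $e$ of a fixed linear space of dimension at most $K$, then $\Psi_{5K}\le4e$.*

*Proof.* Let $r>4e$ and take a subset of $D$ with pairwise distances in $(r,4r]$. The approximants have pairwise distances in $(r/2,9r/2)$. In the linear space, the balls of radius $r/4$ around them are disjoint and lie in a ball of radius $19r/4$. Hence $N(r)\le19^K<2^{5K}$. ∎

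**Part (i).** Let $Z$ attain $\Phi_K$, and extend $g\in D$ by zero on $\mathcal S$. Replace $g(x)$ by the value of $g$ at a fixed nearest point of $\mathcal S\cup Z$. This changes $g$ by at most $\Phi_K$ in norm, and the result depends linearly on $g|_Z$. Lemma 5 applies.

**Part (ii).** Let $(Z,\mathrm{Rec})$ be given by Proposition 1, with $|Z|\le K_1=CK$. Let $Z'$ be an independent copy of $Z$. We use $Z'$ to build a random $g\in D$, independent of $(Z,\mathrm{Rec})$, that is hard to recover.

On $\mathbb R^p$, put $\rho=d(\cdot,\mathcal S\cup Z')$ and $U=\{\rho>0\}$. Let $\nu(dy)=\rho(y)^{-p}dy$ on $U$. For $x\in U$ and $\frac1{16}\le t\le\frac5{16}$, define
$$O_t(x)=\{y\in U;\ d(x,y)\le t\rho(y)\}.$$
Since $\rho$ is 1-Lipschitz,
$$\tfrac{16}{21}\rho(x)\le\rho(y)\le\tfrac{16}{11}\rho(x)\qquad\forall y\in O_t(x).\tag{12}$$
The set $O_t(x)$ contains the ball of radius $\rho(x)/17$ around $x$ and lies in the ball of radius $5\rho(x)/11$. Hence
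$$\frac{\nu(O_{5/16}(x))}{\nu(O_{1/16}(x))}\le\Big(\frac{85}{11}\cdot\frac{21}{11}\Big)^p\le15^p.$$

Let $\varepsilon=1/(8p)$, and choose $t$ uniformly among the values $\frac1{16}+(2i-1)\varepsilon$, $1\le i\le p$. Independently, let points of $U$ arrive over time as a Poisson process with rate $\nu$. Assign each $x\in\mathcal T\cap U$ to the first arrival in $O_t(x)$, and let $\mathrm{cell}(x)$ be the set of points assigned to that arrival. By (12), every point of $\mathrm{cell}(x)$ is within $\frac{10}{11}\rho(x)$ of $x$.

Let $E_x$ be the event that the first arrival in $O_{t+\varepsilon}(x)$ lies in $O_{t-\varepsilon}(x)$. Given $t$, its probability is $\nu(O_{t-\varepsilon}(x))/\nu(O_{t+\varepsilon}(x))$. The product of these ratios over the $p$ values of $t$ telescopes and is at least $15^{-p}$. By the inequality of arithmetic and geometric means, $\Pr(E_x\mid Z')\ge1/15$.

If $d(x,x')\le\varepsilon\rho(x)/2$, then $x'\in U$. Applying (12) at $x$ and at $x'$ gives
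$$O_{t-\varepsilon}(x)\subset O_t(x')\subset O_{t+\varepsilon}(x).$$
So, on $E_x$, every such point $x'$ of $\mathcal S\cup\mathcal T$ belongs to $\mathrm{cell}(x)$.

Give each cell an independent uniform sign. Set $g=0$ on $\mathcal T\setminus U$, and elsewhere
$$g(x)=\pm\tfrac12\,d\big(x,(\mathcal S\cup\mathcal T)\setminus\mathrm{cell}(x)\big),$$
with the sign of the cell. This function is $\frac12$-Lipschitz within each cell. If $x$ and $x'$ do not share a cell, both $|g(x)|$ and $|g(x')|$ are at most $d(x,x')/2$. Also $|g|\le d(\cdot,\mathcal S)$, so $g\in D$. On $E_x$ we have $|g(x)|\ge\rho(x)/(32p)$.

If $d(x,\mathcal S\cup Z)\ge\rho(x)>0$, then $\mathrm{cell}(x)$ contains no query, so its sign is independent of the prediction. Therefore
$$\mathbb E\big|\mathrm{Rec}(g|_Z)(x)-g(x)\big|\ge\frac{\mathbb E\big[\rho(x)\,\mathbf 1\{d(x,\mathcal S\cup Z)\ge\rho(x)\}\big]}{480\,p}\ge\frac{\mathbb E\,d(x,\mathcal S\cup Z\cup Z')}{960\,p}.$$
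The last step uses the symmetry between $Z$ and $Z'$. Averaging over $x$ and using Proposition 1 gives $\Phi_{2K_1}\le Cp\,\Psi_K$. ∎

## E Proof of Proposition 2

The Euclidean unit ball has volume at most $(2\pi e/p)^{p/2}$. So $m+K'\le2K'$ balls of radius $\sqrt{p/(2\pi e)}\,(4K')^{-1/p}$ cover at most half of the cube. The $P$-mean distance to their centers is at least half this radius. The distance functions involved are uniformly bounded and 1-Lipschitz, so their empirical means converge uniformly, almost surely. Since $2\sqrt{2\pi e}<9$, the first bound follows.

For the second bound, let $t=K^{1/p}/5\ge1$. Let $\Pi$ be the $L_2(P)$ projection onto the span of the functions $\prod_i\cos(\pi j_ix_i)$, with $j\in\mathbb Z_{\ge0}^p$ and $|j|\le t\sqrt p$. The cubes $j+[0,1)^p$ are disjoint and lie in one orthant of the ball of radius $(t+1)\sqrt p$. Hence
$$\operatorname{rank}\Pi\le\big(\tfrac12\sqrt{2\pi e}\,(t+1)\big)^p\le(5t)^p=K.$$
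For every 1-Lipschitz $g$ on the cube, Parseval's identity gives
$$\|g-\Pi g\|_{L_1(P)}\le\frac{\|\nabla g\|_{L_2(P)}}{\pi t\sqrt p}\le\frac{5K^{-1/p}}{\pi\sqrt p}.$$
Because $\Pi$ has finite rank and fixes constants, the functions $|g-\Pi g|$ are uniformly bounded and equicontinuous. Their empirical means therefore converge uniformly, almost surely. Lemma 5 and $20/\pi<7$ give the second bound.

Projecting onto the constants alone gives error at most $1/\pi$. The same argument then yields $\Psi_5\le2$. ∎
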